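# Simulation Based Correction to Normality of Any Order in Smooth Parametric Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Indirect inference and the iterative bootstrap turn a convenient, possibly inconsistent estimator into a consistent one. Using $H$ simulated samples multiplies the asymptotic variance by $1+1/H$. We show that the same variance factor suffices to correct the whole sampling distribution, and not only the bias. We take a parameter of fixed dimension and an auxiliary estimator with a smoothly invertible binding function, smooth cumulants of the usual orders, and an Edgeworth expansion of its characteristic function. Discrete data are allowed. For every integer $m\ge3$, every $\delta>0$ and $1\le H\le c_mn^{1/3}$, we construct a randomized estimator from at most $H^mn^\delta$ simulated values of the auxiliary estimator. Its law is within $\mathcal O(n^{-(m-1)/2})$, in total variation, of the normal law centered at the true parameter with the covariance of indirect inference. Two lower bounds accompany this result. In skewed one-parameter exponential families, no estimator has error $o(n^{-2/3})$ once $H$ exceeds an explicit multiple of $n^{1/3}$. For $H\le n^{1/2-1/m}$, a procedure that sees only values of the auxiliary estimator needs, in the worst case, order $H^m$ simulations to have error $o(n^{-(m-2)/2})$.

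Keywords: *Indirect inference; Iterative bootstrap; Bias correction; Edgeworth expansion; Total variation; Lower bounds.*

## 1 Introduction

Many parametric models are easy to simulate and hard to fit. A common response is to compute a simple auxiliary estimator and to repair it by simulation, through indirect inference (Gouriéroux et al., 1993) or the iterative bootstrap (Kuk, 1995). The repaired estimator is then usually treated as if it were normal. Bias is only one source of error in this last step. Skewness, and the lattice structure of discrete data, also produce errors of order $n^{-1/2}$ in probabilities, and these remain when the bias is zero.

Guerrier et al. (2019) compare four correction strategies. For a root-$n$ auxiliary estimator whose binding function is a translation up to small smooth terms, their Theorem 1 states that indirect inference with $H$ samples satisfies
$$\mathbb E[\hat\theta]=\theta_0+\mathcal O(n^{-3}),\qquad \operatorname{var}(\hat\theta)=n^{-1}(1+1/H)V_{\theta_0,n}+\mathcal O(n^{-2}).\tag{1}$$
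The first statement needs a qualification when $H$ is fixed (see Section 4). For $H=\infty$, Zhang et al. (2022) obtain bias $\mathcal O(n^{-3})$, or zero, under special forms of the binding function. Their bound for a general inconsistent auxiliary estimator is $\mathcal O(n^{-1})$. Earlier expansions are due to Gouriéroux et al. (2000).

In this paper, we replace (1) by a statement of arbitrary order about the entire law of a new estimator. The factor $1+1/H$ normally pays for Monte Carlo noise. We spend it on noise whose shape is learned by simulation and cancels the Edgeworth terms of the auxiliary estimator. The binding function may be nonlinear, and the simulated samples need not be continuous in the parameter. In return, we require smooth cumulants of all orders and an expansion of the characteristic function.

Bias of arbitrary polynomial order is already attainable, by the iterated bootstrap (Hall and Martin, 1988; Koltchinskii and Zhilova, 2021) and by multistep indirect estimators (Arvanitis and Demos, 2015). Our contribution is the control of the distribution, together with its cost. Cornish–Fisher and bootstrap methods (Hall, 1992; see Orso et al., 2024, for inconsistent estimators) adjust quantiles and leave the estimator non-normal. Normalizing transformations (Efron, 1982) change the scale of the parameter. Gaussian approximation of experiments without variance inflation is studied by Mammen (1987) and by Carter (2002), whose bound is of order $n^{-1/2}$ in fixed dimension.

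The closest construction known to us is that of Lou et al. (2024, 2025). They map a known location model to a target family by sampling from the positive part of a signed kernel, and we borrow this idea. For a Gaussian source and a nonlinear mean, their target variance grows polylogarithmically in the inverse accuracy. Here the source law is unknown, and the variance factor may tend to one.

Section 2 defines the estimator and lists the assumptions. Section 3 gives the main theorem and the lower bounds. Section 4 treats a simple example, and Section 5 verifies the assumptions for smooth estimators from independent data. Proofs are in the appendices.

## 2 Mathematical Setup

Let $\Theta\subset\mathbb R^p$ be compact and convex, with $p$ fixed. The true value $\theta_0$ lies in a compact subset $\Theta_0$ of its interior. Let $\hat\pi(\theta,n)\in\mathbb R^p$ be the auxiliary estimator computed on a sample of size $n$ from $F_\theta$, and let $Y=\hat\pi(\theta_0,n)$ be its observed value. The observations need not be independent.

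A *simulation based procedure with budget $N$* uses $Y$, the values of $\hat\pi$ on at most $N$ independently simulated samples of size $n$, and independent random numbers. It may choose the simulation parameters adaptively, and it has no other knowledge of the model.

We first recall the estimator in (1).

STRATEGY 1: With the seeds of $H$ simulated samples held fixed, $\hat\theta$ solves $Y=H^{-1}\sum_{h=1}^H\hat\pi_h(\theta,n)$.

The new strategy needs a noise density. Fix an integer $m\ge3$ and a real number $H\ge1$. From now on $H$ sets the variance and is distinct from the budget.

Suppose we are given smooth functions $\pi$, $V$ and $\kappa_\nu$ of $\theta$, where $\nu$ is a multi-index with $|\nu|\ge3$. They stand for the mean of $\hat\pi$, and for the covariance and higher cumulants of $\sqrt n\,\hat\pi$. Regard them as functions of $\mu=\pi(\theta)$, and put
$$g=\pi^{-1},\quad G=Dg,\quad \Sigma=GVG^T,\quad \Gamma=\Sigma,\quad \rho(y,\mu)=g(y)-g(\mu)-G(\mu)(y-\mu).$$
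The Edgeworth polynomials $P_j$ are defined by the following identity of formal series in $x$:
$$\exp\Big(\sum_{|\nu|\ge3}x^{|\nu|-2}\kappa_\nu z^\nu/\nu!\Big)=\sum_{j\ge0}x^jP_j(z),\qquad P^{[J]}=\sum_{j\le J}P_j.\tag{2}$$
Thus $P_j$ has degree at most $3j$ and involves cumulants of order at most $j+2$.

For a polynomial $Q(z;\mu)$ in $z$, define the polynomial
$$\mathcal T_{J,d}Q=\sum_{|\beta|<d}\frac{n^{-|\beta|/2}}{\beta!}A_\beta B_\beta,\tag{3}$$
where
$$A_\beta=\partial_y^\beta\Big[\exp\Big\{\sqrt n\,z^T\rho(y,\mu)+\frac{z^T\{\Gamma(y)-\Gamma(\mu)\}z}{2H}\Big\}Q(z;y)\Big]_{y=\mu},$$
$$B_\beta=\Big[e^{-u^TVu/2}\,\partial_u^\beta\big\{e^{u^TVu/2}P^{[J]}(u)\big\}\Big]_{u=G^Tz}.$$
If $Q$ describes the departure of the added noise from normality, then $\mathcal T_{J,d}Q$ describes that of the resulting estimator. We therefore solve $\mathcal TQ=1$ approximately, for $\mathcal T=\mathcal T_{m-2,2m}$, by a recursion of the same form as the iterative bootstrap:
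$$Q^{(0)}=1,\qquad Q^{(l)}=Q^{(l-1)}+1-\mathcal TQ^{(l-1)},\qquad Q=Q^{(m-2)}.\tag{4}$$
At a given $\theta$, the polynomial $Q$ depends only on a finite vector $\mathbf j(\theta)$. This vector collects the derivatives, of orders zero to some $r=r(p,m)$, of $D\pi$, $V$ and $H^{|\nu|/2}\kappa_\nu$ for $3\le|\nu|\le m$ (Lemma 1).

Let $\varphi_\Gamma$ be the $\mathcal N(0,\Gamma)$ density, and define a polynomial $h$ by
$$Q(-\sqrt H\,\partial_w)\varphi_\Gamma(w)=\varphi_\Gamma(w)\{1+h(w)\}.$$
This function may be negative, so we modify it. Fix an integer $M=M(p,m)\ge8(m+1)$ that bounds the degree of $h$. Fix a smooth $\chi:\mathbb R^p\to[0,1]$ equal to one for $|w|\le1$ and to zero for $|w|\ge2$. Set $R=\log n$ if $H\le n^{1/4}$, and $R=1$ otherwise. Let $q$ be the polynomial of degree at most $M$ that solves the linear system
$$\int w^\nu\chi(w/R)q(w)\varphi_\Gamma(w)\,dw=\int w^\nu h(w)\varphi_\Gamma(w)\,dw,\qquad|\nu|\le M.\tag{5}$$
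The noise density is
$$f(w;\mathbf j)=\varphi_\Gamma(w)\{1+\chi(w/R)q(w)\}.\tag{6}$$

It remains to learn $g(Y)$ and $\mathbf j$ by simulation. Given $\delta>0$, set
$$\eta=\min\Big\{\frac18,\frac{\delta}{4(r+p+2)}\Big\},\qquad \ell=n^{-\eta},\qquad N_0=\lceil H^m\ell^{-2r-4}\rceil,$$
and let $D=r+\lceil(m+2)/\eta\rceil$ and $L=\lceil(m+1)/\eta\rceil$. Let $\omega_1,\dots,\omega_L$ solve $\sum_l\omega_l=1$ and $\sum_l\omega_ll^{-j}=0$ for $1\le j<L$. We number the new strategy after the four of Guerrier et al. (2019).

STRATEGY 5: The estimator $\check\theta$ is obtained as follows.

1. Simulate one sample at each point of an $\ell^2$-dense subset of $\Theta$ with $\mathcal O(\ell^{-2p})$ points. Let $\tau$ be the point whose value of $\hat\pi$ is closest to $Y$.
2. A batch consists of $m$ samples at each point of the grid $\tau+\ell\{0,\dots,D\}^p$. For each batch, let $\xi$ collect the $k$-statistics of $\sqrt n\,\hat\pi$ of orders $1$ to $m$ at each grid point. These are the unbiased polynomial estimators of the cumulants (McCullagh, 1987). Generate $LN_0$ batches, and let $\bar\xi_l$ be the average of the first $lN_0$.
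3. For a vector $b$ of the same format as $\xi$, interpolate its entries by polynomials of degree $D$ in each coordinate. After dividing the first order entries by $\sqrt n$, this gives functions $\pi_b,V_b,\kappa_{\nu,b}$. Let $x_b$ be the unique solution of $\pi_b(x)=Y$ with $|x-\tau|\le\ell$, and let $\mathbf j_b$ be the vector $\mathbf j$ of these functions at $x_b$. Put
$$\Psi(\theta;b)=(nH)^{p/2}f\{\sqrt{nH}(\theta-x_b);\mathbf j_b\}.$$
4. Draw a point from the density proportional to the positive part of $\sum_l\omega_l\Psi(\cdot\,;\bar\xi_l)$, and let $\check\theta$ be its projection on $\Theta$.

If any step is undefined, set $\check\theta=\tau$.

REMARK A: *Several ingredients are borrowed. Recursion (4) is a Neumann series, as in the iterated bootstrap and in the construction of a parametrix for a pseudo-differential operator. Matching moments by a truncated polynomial perturbation of a normal density is used by Diakonikolas et al. (2017). The weights $\omega_l$ are those of the generalized jackknife (Schucany et al., 1971; Jiao and Han, 2020), applied here to a density.*

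We call a quantity *negligible* if it is $\mathcal O(n^{-K})$ for every $K$, uniformly in the parameter. We call a sequence of smooth functions *regular* if the functions and each of their derivatives are bounded uniformly in $n$. The following conditions are imposed on $\Theta$, for some $c_0>0$ and all large $n$.

ASSUMPTION 1: *There is a regular $\pi_n$ such that $\mathbb E[\hat\pi(\theta,n)]-\pi_n(\theta)$ is negligible and $|\pi_n(\theta)-\pi_n(\theta')|\ge c_0|\theta-\theta'|$.*

ASSUMPTION 2: *The vector $U=\sqrt n\{\hat\pi(\theta,n)-\pi_n(\theta)\}$ has moments of all orders. For $|\nu|\ge2$, its cumulant of index $\nu$ equals $\kappa_\nu(\theta)$ up to a negligible term, where $n^{(|\nu|-2)/2}\kappa_\nu$ is regular. The matrix $V_n=(\kappa_\nu)_{|\nu|=2}$ satisfies $V_n\succeq c_0I$.*

ASSUMPTION 3: *For every $J$ and $C$, uniformly in $\theta$ and $|s|\le Cn^{1/4}$,*
$$\mathbb E[e^{is^TU}]=e^{-s^TV_ns/2}P^{[J]}(is)+\mathcal O(n^{-(J+1)/2}).$$

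Assumption 1 permits a nonlinear asymptotic bias. Assumption 3 involves only frequencies far below $\sqrt n$, so it does not require Cramér's condition. This is the familiar advantage of expansions for smooth test functions (Götze and Hipp, 1978).

REMARK B: *These assumptions and those of Guerrier et al. (2019) are not nested. We drop their special form of the bias, but ask for more moments and more smoothness. If the variance of $\hat\pi$ has order $n^{-\alpha}$, Theorem 1 holds with $n^\alpha$ as the scaling factor in the strategy, the assumptions and the conclusions.*

## 3 Statistical Properties of the Corrected Estimator

Write $\Sigma_n=(D\pi_n)^{-1}V_n(D\pi_n)^{-T}$. For any estimator $\tilde\theta$, let
$$\Delta_H(\tilde\theta)=\sup_{\theta_0\in\Theta_0}d_{TV}\Big[\mathcal L_{\theta_0}(\tilde\theta),\ \mathcal N\big\{\theta_0,\ n^{-1}(1+1/H)\Sigma_n(\theta_0)\big\}\Big].$$
The law $\mathcal L_{\theta_0}$ accounts for both the data and the simulations. Theorem 1 is our main result, and is proved in Appendix A.

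THEOREM 1: *Let $m\ge3$ be an integer and let $\delta>0$. Under Assumptions 1 to 3, there is $c_m\in(0,1]$, depending on $m$ and the model, such that the following holds uniformly in $1\le H\le c_mn^{1/3}$ and $\theta_0\in\Theta_0$. For large $n$, Strategy 5 has budget at most $H^mn^\delta$, and*
$$\begin{aligned}\Delta_H(\check\theta)&=\mathcal O(n^{-(m-1)/2}),\\ \mathbb E[\check\theta]&=\theta_0+\mathcal O(n^{-m/2}),\\ \operatorname{var}(\check\theta)&=n^{-1}(1+1/H)\Sigma_n(\theta_0)+\mathcal O(n^{-(m+1)/2}).\end{aligned}$$
*If $\Omega$ is a given matrix with $\Omega-\Sigma_n\succeq c_0I$ on $\Theta$, then the variant with $H=1$ and $\Gamma=\Omega-\Sigma$ satisfies the same bounds, with $\Omega$ in place of $(1+1/H)\Sigma_n(\theta_0)$.*

Already for $m=7$, both remainders are smaller than those in (1), and the probability of every Borel set is normal up to $\mathcal O(n^{-3})$. With $H=\log n$, the estimator has the asymptotic covariance of indirect inference with infinitely many simulations. Its budget is then still an arbitrarily small power of $n$.

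In the variant, $\check\theta-\theta_0$ is a pivot up to the stated error. For every $u\ne0$, the interval $u^T\check\theta\pm z(u^T\Omega u/n)^{1/2}$, with $z$ a normal quantile, has coverage error $\mathcal O(n^{-(m-1)/2})$. This includes lattice data.

Theorem 1 allows a relative variance increase as small as order $n^{-1/3}$. Theorem 2, proved in Appendix B, shows that this order cannot be improved in general, even with the full sample and a known likelihood.

THEOREM 2: *Let $X_1,\dots,X_n$ be independent with density $\exp\{\lambda T(x)-A(\lambda)\}$, where $\lambda$ ranges over a compact interval in the interior of the natural parameter space. Let $\theta=A'(\lambda)$ and $\hat\pi=n^{-1}\sum_iT(X_i)$, so that $\Sigma_n=A''(\lambda)$. Suppose that $T(X_1)$ has skewness $s\ne0$ at some interior point of $\Theta_0$. Then there is $c>0$ such that, for large $n$ and $(5n/s^2)^{1/3}\le H\le\infty$, every possibly randomized estimator satisfies*
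$$\Delta_H(\tilde\theta)\ge c\min(H/n,\ n^{-1/2}).$$

In these families there is therefore a transition at $H\asymp n^{1/3}$. Any prescribed polynomial accuracy is possible below a small multiple of $n^{1/3}$. Above a large multiple, the error is at least of order $n^{-2/3}$.

Theorem 3 shows that the factor $H^m$ in the budget is needed as well. It is proved in Appendix C.

THEOREM 3: *Let $m\ge3$, and let $\Theta_0$ be an interval of positive length. There are $c>0$ and two location models with unit variance, with $\hat\pi$ the sample mean, that satisfy Assumptions 1 to 3 and have the following property. If $n$ is large, $H\le n^{1/2-1/m}$ and $1\le N\le cH^m$, then every simulation based procedure with budget $N$ satisfies*
$$\Delta_H(\tilde\theta)\ge c\,n^{-(m-2)/2}$$
*in at least one of the two models.*

To combine the bounds, take $m\ge5$ and $H\le c_mn^{1/3}$, and apply Theorem 3 with $m+1$ in place of $m$. Whenever $H^mn^\delta\le N\le cH^{m+1}$, the smallest worst case error over the two models has exact order $n^{-(m-1)/2}$, and Strategy 5 attains it.

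REMARK C: *Theorem 3 concerns procedures that see only values of $\hat\pi$ at sample size $n$. It does not cover methods that use the raw observations or other sample sizes.*

## 4 A Simple Example

Let $X_i\overset{iid}\sim\mathcal N(0,\theta)$, with $\Theta\subset(0,\infty)$ and $\hat\pi=n^{-1}\sum_iX_i^2$. Here $\pi_n(\theta)=\theta$, $V_n=2\theta^2$ and $\kappa_3=8\theta^3/\sqrt n$. The assumptions of Guerrier et al. (2019) hold.

The root in Strategy 1 is $\theta_0$ times an $F$ variable with $n$ and $nH$ degrees of freedom. It lies in $\Theta$ except with negligible probability. Up to a negligible term, therefore,
$$\mathbb E[\hat\theta]-\theta_0=\frac{2\theta_0}{nH-2}.$$
So the bias statement in (1) fails for fixed $H$ and fixed seeds, as does the exact unbiasedness stated by Guerrier et al. (2020). The simulation error has mean zero at each fixed $\theta$, but not at $\hat\theta$. Our proofs use neither statement.

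For Strategy 5, the first step of (4) gives
$$Q^{(1)}(z)=1-\frac{4\theta^3}{3\sqrt n}\Big(1+\frac3H\Big)z^3+\text{terms with coefficients }\mathcal O(n^{-1}).$$
To first order, the added noise thus has skewness $-\sqrt8\,(1+3/H)(H^3/n)^{1/2}$. It offsets both the skewness of $\hat\pi$ and the skewness caused by letting the noise variance depend on $Y$. A smaller noise must be more skewed, which explains the scale $n^{1/3}$. Theorem 2 applies here for $H\ge(5n/8)^{1/3}$.

## 5 Application to Smooth Estimators from Independent Data

The assumptions follow from an ordinary stochastic expansion of the auxiliary estimator. The proof is in Appendix D.

PROPOSITION 1: *Let $X_1,\dots,X_n$ be independent with law $F_\theta$. Suppose that for every $K\ge1$ there are a vector function $S_\theta(x)$ and a polynomial map $\Phi_\theta$ such that:*

1. *$S_\theta(X_1)$ has mean zero and moments of all orders, and these moments and the coefficients of $\Phi_\theta$ are smooth functions on $\Theta$;*
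2. *$\hat\pi-\Phi_\theta(\bar S)$ is $\mathcal O(n^{-K})$ in every $L^k$, $k<\infty$, uniformly in $\theta$, where $\bar S=n^{-1}\sum_iS_\theta(X_i)$;*
3. *$\pi(\theta)=\Phi_\theta(0)$ is one-to-one with nonsingular Jacobian, and $V_0=\operatorname{var}\{D\Phi_\theta(0)S_\theta(X_1)\}$ is nonsingular on $\Theta$.*

*Then Assumptions 1 to 3 hold.*

By Taylor's formula, condition 2 holds for any bounded function of sample moments that is smooth near their population values. For ordinal data, the sample moments can be the cell frequencies. The proposition therefore covers ordinal latent variable models of fixed size with smooth cell probabilities, provided the starting estimator is such a function of the frequencies and condition 3 holds. It also covers the models of Theorems 2 and 3. We have not verified the assumptions for non-smooth weights such as Huber's.

## 6 Conclusions

Under Assumptions 1 to 3, the variance increase accepted in indirect inference is enough to remove the non-normality of an estimator to any prescribed order. Table 1 collects the results.

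| Setting | Range of $H$ | Budget | Error $\Delta_H$ |
|---|---|---|---|
| Strategy 5, Assumptions 1 to 3 | $H\le c_mn^{1/3}$ | $H^mn^\delta$ | $\mathcal O(n^{-(m-1)/2})$ |
| Any estimator, models of Theorem 2 | $H\ge(5n/s^2)^{1/3}$ | unlimited | $\ge c\min(H/n,n^{-1/2})$ |
| Any simulation based procedure, models of Theorem 3 | $H\le n^{1/2-1/m}$ | $\le cH^m$ | $\ge cn^{-(m-2)/2}$ |

TABLE 1: *Upper and lower bounds on the distance to normality.*

The results are asymptotic with $p$ fixed. The constants may grow quickly with $p$, $m$ and $1/\delta$, and we have not studied the numerical performance of Strategy 5.

## Appendix A: Proof of Theorem 1

Put $K=m+1$, $\gamma=(H^3/n)^{1/2}\le1$ and $\Omega_n=\Sigma_n+\Gamma/H$. This notation covers both choices of $\Gamma$. All bounds are uniform in $H$ and $\theta_0$. Until Lemma 4, the construction (2)–(6) is applied to the functions $\pi_n,V_n,\kappa_\nu$ of the assumptions.

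By Assumption 1 and the inverse function theorem, $g$ is regular on a ball of fixed radius around $\mu_0=\pi_n(\theta_0)$. The vector $\mathbf j$ is regular too, because $H^{|\nu|/2}n^{-(|\nu|-2)/2}\le\gamma^{|\nu|-2}$ for $|\nu|\ge3$. By Assumption 2, every moment of $U$ is bounded.

We use the Landau–Kolmogorov inequality on a fixed convex body:
$$\|F\|_{C^l}\le C_l\,\|F\|_\infty^{1/2}\,\|F\|_{C^{2l}}^{1/2}.\tag{7}$$

Let $\mathcal F_j$ be the class of sums $\sum_{i\ge j}n^{-i/2}R_i(z;\mu)$ with a bounded number of terms, where $R_i$ is a polynomial in $z$ of degree at most $3i$ with regular coefficients. These classes are stable under differentiation and under $z\mapsto G^Tz$. Moreover $\mathcal F_i\mathcal F_j\subset\mathcal F_{i+j}$ and $P_j\in\mathcal F_j$.

LEMMA 1: *(a) For any input functions, $Q(0;\mu)=(\mathcal T_{J,d}Q)(0;\mu)=1$. For some $r=r(p,m)$, the coefficients of $Q(\sqrt Hz;\mu)$ are fixed polynomials in $\gamma$, $H^{-1/2}$, $(D\pi)^{-1}$ and $\mathbf j$.*

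*(b) Under the assumptions, $Q-1\in\mathcal F_1$, and $\mathcal T_{J,d}Q-1\in\mathcal F_{m-1}$ for all $J\ge m-2$ and $d\ge2m$.*

*Proof.* Expand $A_\beta$ by the product and chain rules. Each term contains a derivative of $Q$, some number $k$ of factors $\sqrt n\,z^T\partial\rho$, and some number $l$ of factors $z^T(\partial\Gamma)z/(2H)$. Since $\rho$ vanishes to second order at $y=\mu$, a nonzero term has $2k+l\le|\beta|$. Each term of $B_\beta$ is a derivative of $P^{[J]}$ times a polynomial of degree at most $|\beta|$.

Put $j=|\beta|-k$. Then $j\ge|\beta|/2$ and $|\beta|+k+2l\le3j$. Hence summand $\beta$ of (3) is a finite sum of terms
$$n^{-j/2}z^\nu\,C(\mu)\,(\partial_\mu^\sigma Q)(z;\mu)\,(\partial^{\sigma'}P^{[J]})(G^Tz),\qquad j\ge|\beta|/2,\quad|\nu|\le3j,\tag{8}$$
where $C$ is a fixed polynomial in $1/H$ and in $G,V,\Gamma$ and their derivatives.

Replace $z$ by $\sqrt Hz$. The factor $n^{-j/2}z^\nu$ becomes $\gamma^jH^{-(3j-|\nu|)/2}z^\nu$. Also $P^{[m-2]}(\sqrt Hu)$ is a fixed polynomial in $u$ and the $H^{|\nu|/2}\kappa_\nu$ with $|\nu|\le m$, and each derivative of $P^{[m-2]}$ contributes a further factor $H^{-1/2}$. The polynomial dependence follows by induction in (4), using $\partial_\mu=(D\pi)^{-T}\partial_\theta$. If $Q(0;\cdot)=1$, then $A_\beta=0$ at $z=0$ for $\beta\ne0$, so $(\mathcal T_{J,d}Q)(0;\cdot)=1$. Induction completes (a).

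The summand $\beta=0$ is $Q(z)P^{[J]}(G^Tz)$. Together with (8), this shows that $I-\mathcal T$ maps $\mathcal F_j$ into $\mathcal F_{j+1}$. Therefore $1-\mathcal TQ^{(l)}=(I-\mathcal T)^{l+1}1\in\mathcal F_{l+1}$, which gives $Q-1\in\mathcal F_1$ and $\mathcal TQ-1\in\mathcal F_{m-1}$. By (8), increasing $J$ beyond $m-2$, or $d$ beyond $2m$, adds only elements of $\mathcal F_{m-1}$. ∎

Write $\hat f(x;\mu)=\int e^{ix^Tw}f\{w;\mathbf j(g(\mu))\}\,dw$.

LEMMA 2: *(a) Let $\mathbf j$ range over a compact set on which $D\pi$ is invertible and $\Gamma$ is positive definite. Then $\int f=1$, and $f$ and each of its derivatives in $(w,\mathbf j)$ are bounded by $Ce^{-c|w|^2}$.*

*(b) For the true $\mathbf j$, if $c_m$ is small and $n$ is large, then $|\chi(w/R)q(w)|\le1/4$. Moreover, for every $\beta$,*
$$\Big|\partial_\mu^\beta\big\{\hat f(t/\sqrt H;\mu)-e^{-t^T\Gamma(\mu)t/(2H)}Q(it;\mu)\big\}\Big|\le Cn^{-K}(1+|t|)^{M+1}.\tag{9}$$

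*Proof.* The Gram matrix in (5) is bounded below uniformly in $R\ge1$, since $\chi(w/R)=1$ on the unit ball. Its derivatives in $\Gamma$ are bounded. By Lemma 1(a), the coefficients of $h$ and $q$ therefore have bounded derivatives in $\mathbf j$. Also $\int h\varphi_\Gamma=Q(0)-1=0$. This proves (a).

Since $Q-1\in\mathcal F_1$, the coefficients of $h$, and hence of $q$, are $\mathcal O(\gamma)$. So $|\chi(w/R)q(w)|\le C\gamma R^M$. If $H\le n^{1/4}$, this tends to zero. Otherwise it is at most $Cc_m^{3/2}$.

The expression in braces in (9) is the Fourier transform, at $t/\sqrt H$, of $e=\varphi_\Gamma\{\chi(\cdot/R)q-h\}$. Suppose first that $R=\log n$. By (5),
$$\int w^\nu\chi(w/R)(q-h)\varphi_\Gamma=\int w^\nu\{1-\chi(w/R)\}h\varphi_\Gamma,\qquad|\nu|\le M.$$
The right side is negligible, with all its $\mu$-derivatives. The same is then true of the coefficients of $q-h$, and of $e$ in $L^1$.

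Suppose now that $R=1$. The moments of $\partial_\mu^\beta e$ vanish up to order $M$. Its Fourier transform at $t/\sqrt H$ is therefore at most $C(|t|/\sqrt H)^{M+1}$. Since $H>n^{1/4}$ and $M\ge8K$, (9) follows. ∎

Consider the infeasible estimator $\theta^*=g(Y)+W/\sqrt{nH}$, where $W$ has density $f\{\cdot\,;\mathbf j(g(Y))\}$ given $Y$. Define it arbitrarily on the negligible event that $Y$ is outside the ball around $\mu_0$.

LEMMA 3: *The law of $\sqrt n(\theta^*-\theta_0)$ is within $\mathcal O(n^{-m})$, in total variation, of the signed density*
$$\varphi_{\Omega_n(\theta_0)}(x)\{1+n^{-(m-1)/2}E_n(x)\},\tag{10}$$
*where $E_n$ is a polynomial with bounded degree and coefficients.*

*Proof.* Let $\zeta$ be a smooth cutoff with values in $[0,1]$, supported in the ball around $\mu_0$ and equal to one on the concentric ball of half the radius. Weighting by $\zeta(Y)$ changes the law negligibly. The weighted law has a density $p^*$ with Fourier transform
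$$\hat p^*(t)=\mathbb E\big[e^{it^TGU}\mathcal A_t(U)\big],\qquad \mathcal A_t(u)=\Big[\zeta(y)e^{i\sqrt n\,t^T\rho(y,\mu_0)}\hat f(t/\sqrt H;y)\Big]_{y=\mu_0+u/\sqrt n},$$
where $G=G(\mu_0)$. By Lemma 2(a), $|\hat p^*(t)|\le C_k(|t|/n^{1/6})^{-k}$ for every $k$. Its integral over $|t|>n^{1/4}$ is thus negligible.

Let $|t|\le n^{1/4}$. The first $u$-derivatives of the phase $\sqrt n\,t^T\rho$ are at most $Cn^{-1/4}|u|$. Those of order $k\ge2$ are at most $C|t|n^{-(k-1)/2}\le Cn^{-k/8}$. Hence the derivatives of $\mathcal A_t$ of order $d$ are at most $Cn^{-d/8}(1+|u|)^d$. Taylor's formula gives
$$\hat p^*(t)=\sum_{|\beta|<d}\frac{\partial^\beta\mathcal A_t(0)}{\beta!}\,\mathbb E\big[U^\beta e^{it^TGU}\big]+\mathcal O(n^{-d/8}).$$

The remainder in Assumption 3 has bounded derivatives in $s$. Applying (7) on the unit ball around $s=G^Tt$, we obtain
$$\mathbb E\big[U^\beta e^{it^TGU}\big]=e^{-t^T\Sigma_nt/2}B_\beta(it)+\mathcal O(n^{-(J+1)/4}).$$
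Choose $d$ and $J$ so large that both remainders are $\mathcal O(n^{-K-p})$. Next, replace $\hat f$ in $\partial^\beta\mathcal A_t(0)$ by its approximation in (9). This changes the sum by at most $Cn^{-K}(1+|t|)^Ce^{-t^T\Sigma_nt/2}$. By (3), the new sum is $e^{-t^T\Omega_nt/2}(\mathcal T_{J,d}Q)(it;\mu_0)$. Thus
$$\int\big|\hat p^*(t)-e^{-t^T\Omega_nt/2}(\mathcal T_{J,d}Q)(it;\mu_0)\big|\,dt=\mathcal O(n^{-K}).$$

By Lemma 1(b) and Fourier inversion, $p^*$ is uniformly within $\mathcal O(n^{-K})$ of a function of the form (10). Their $L^1$ distance on $|x|\le\log n$ is therefore $\mathcal O(n^{-m})$. By Lemma 1(a), (10) has integral one, and its absolute mass outside this ball is negligible. Since $p^*\ge0$ and $\int p^*\le1$, the mass of $p^*$ outside the ball is also $\mathcal O(n^{-m})$. ∎

LEMMA 4: *Before projection, the output of Strategy 5 has a law within $\mathcal O(n^{-K})$ of that of $\theta^*$ in total variation.*

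*Proof.* We treat the steps of the strategy in turn.

*The pilot.* By Markov's inequality and a union bound, outside a negligible event, $Y$ and all values simulated in Step 1 are within $n^{-1/4}\le\ell^2$ of the corresponding values of $\pi_n$. Assumption 1 then gives $|\tau-\theta_0|+|\pi_n(\tau)-Y|\le C\ell^2$. We condition on such $Y$ and $\tau$. For large $n$, the grid and the ball $\mathcal B=\{|x-\tau|\le\ell\}$ lie in $\Theta$.

*Interpolation.* We use three facts on $\mathcal B$.

- By scaling, a change $e$ in the grid values changes the derivatives of order $k$ of the interpolant by at most $C\ell^{-k}|e|$.
- By comparison with a Taylor polynomial, interpolation of a regular function reproduces its derivatives of order $k\le D$ up to $C\ell^{D+1-k}$.
- The interpolant of a regular function has bounded derivatives, because its divided differences are bounded.

Let $a=\mathbb E[\xi]$, $\Lambda=H^{m/2}\ell^{-r-1}$ and $b=a+v/\Lambda$ with $|v|\le1$. Up to negligible terms, $a$ consists of the grid values of $\sqrt n\,\pi_n$ and of the $\kappa_\nu$. Hence $D\pi_b=D\pi_n(\theta_0)+o(1)$ on $\mathcal B$, and $\pi_b(\tau)-Y=\mathcal O(\ell^2)$. It follows that $x_b$ exists, is unique, and is within $C\ell^2$ of $\tau$. Since $\ell^{D-r}\le n^{-K-1}$,
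$$\sqrt{nH}\,|x_a-g(Y)|+|\mathbf j_a-\mathbf j(g(Y))|=\mathcal O(n^{-K}).$$
By Lemma 2(a), $\Psi(\cdot\,;a)$ is within $\mathcal O(n^{-K})$ in $L^1$ of the conditional density of $\theta^*$.

*Dependence on $v$.* Write $x=x_a+u/\sqrt{nH}$, and let $I_v$ interpolate the first order entries of $v$. The equation $\pi_b(x)=Y$ becomes
$$\sqrt{nH}\{\pi_a(x)-\pi_a(x_a)\}+\sqrt H\Lambda^{-1}I_v(x)=0.$$
On $|u|,|v|\le1$, the left side has bounded derivatives of every order in $(u,v)$, because $\ell\sqrt{nH}\ge1$. Its Jacobian in $u$ is $D\pi_n(\theta_0)+o(1)$, and its second term is $o(1)$. By the implicit function theorem, the solution $u(v)$ has bounded derivatives of every order.

By the choice of $\Lambda$, the contribution of $v/\Lambda$ to each entry of $\mathbf j_b$ is $o(1)$, with bounded derivatives in $(u,v)$. So $\mathbf j_b=\mathbf j_a+o(1)$ also has bounded derivatives in $v$.

In the variable $w=\sqrt{nH}(\theta-x_a)$, the density $\Psi(\cdot\,;b)$ becomes $\tilde\Psi(w;v)=f\{w-u(v);\mathbf j_b\}$. Lemma 2(a) gives, for every $\sigma$,
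$$|\partial_v^\sigma\tilde\Psi(w;v)|\le Ce^{-c|w|^2},\qquad|v|\le1.\tag{11}$$

*Positivity.* The $k$-statistics of order at least two are translation invariant polynomials. Hence $\xi-a$ has bounded moments. For $v_l=\Lambda(\bar\xi_l-a)$, Rosenthal's inequality gives $\mathbb E|v_l|^k=\mathcal O(\ell^k)$ for every $k$. The event $\mathcal G=\{\max_l|v_l|\le\ell^{1/2}\}$ thus has a negligible complement.

On $\mathcal G$, we have $\tilde\Psi(w;v_l)/\tilde\Psi(w;0)=1+o(1)$ uniformly in $|w|\le\log n$. Indeed, the logarithm of the normal factor in (6) changes by $\mathcal O(\ell^{1/2}\log^2n)$. The other factor is at least $1/2$ at $v=0$ and changes by $\mathcal O(\ell^{1/2}R^M)$.

Since $\sum_l\omega_l=1$, the function $\hat\Psi=\sum_l\omega_l\tilde\Psi(\cdot\,;v_l)$ is positive for $|w|\le\log n$ and has integral one. By (11), its negative part has negligible integral. On $\mathcal G$, the density sampled in Step 4 therefore differs negligibly from $\hat\Psi$ in $L^1$.

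*Extrapolation.* Expand $\tilde\Psi(w;v)$ at $v=0$ to degree $L-1$. By (11), the remainder is at most $C|v|^Le^{-c|w|^2}$. For $1\le|\sigma|<L$, the moment $\mathbb E[v_l^\sigma]$ of a centered average is a polynomial in $1/l$ of degree less than $L$, without constant term. Hence $\sum_l\omega_l\mathbb E[v_l^\sigma]=0$. Restricting these moments to $\mathcal G$ changes them negligibly, so
$$\big\|\mathbb E[\hat\Psi\,1_{\mathcal G}]-\tilde\Psi(\cdot\,;0)\big\|_1=\mathcal O(\ell^L)=\mathcal O(n^{-K}).$$
Averaging over $Y$ and $\tau$ completes the proof. ∎

*Proof of Theorem 1.* The budget is $\mathcal O(\ell^{-2p})+mLN_0(D+1)^p=\mathcal O(H^mn^{\delta/2})$. The absolute mass of (10) outside $\sqrt n(\Theta-\theta_0)$ is negligible. By Lemmas 3 and 4, the law of $\sqrt n(\check\theta-\theta_0)$ is therefore within $\mathcal O(n^{-m})$ of (10), after projection as well. This gives the bound on $\Delta_H$.

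Since $\Theta$ is bounded, the first two moments of $\check\theta-\theta_0$ can be computed from (10) with error $\mathcal O(n^{-m})$. They are $\mathcal O(n^{-m/2})$ and $n^{-1}\Omega_n+\mathcal O(n^{-(m+1)/2})$ respectively. ∎

## Appendix B: Proof of Theorem 2

Let $\theta_0=A'(\lambda_0)$ be the point with skewness $s$. Put $V=A''(\lambda_0)$, $\kappa=A'''(\lambda_0)$, $\varepsilon=1/H$ and $e=\Delta_H(\tilde\theta)+1/n$. We may assume that $e$ is small. Let $U=\sqrt n(\hat\pi-\theta_0)$ and $Z=\sqrt n(\tilde\theta-\theta_0)$.

For $|t|\le2$, let $\mathbb E_t$ denote expectation under $\lambda_0+t/\sqrt n$. The likelihood ratio with respect to $t=0$ is $\exp\{tU-k(t)\}$, and the target law of $Z$ is $\mathcal N(m_t,\sigma_t^2)$. Up to $\mathcal O(1/n)$,
$$k(t)=\frac{Vt^2}2+\frac{\kappa t^3}{6\sqrt n},\qquad m_t=Vt+\frac{\kappa t^2}{2\sqrt n},\qquad\sigma_t^2=(1+\varepsilon)\Big(V+\frac{\kappa t}{\sqrt n}\Big).$$
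Define
$$\mathcal M(t)=\mathbb E_0\exp\{t(U-Z)-Z^2/2\}=\exp\{k(t)\}\,\mathbb E_t\exp(-tZ-Z^2/2).$$
The last integrand is bounded, so its expectation equals the normal one up to $\mathcal O(e)$. Hence
$$\log\mathcal M(t)=k(t)-tm_t+\frac{t^2\sigma_t^2}2-\frac{(m_t-t\sigma_t^2)^2}{2(1+\sigma_t^2)}-\frac12\log(1+\sigma_t^2)+\mathcal O(e).$$
The first three terms sum to $\varepsilon Vt^2/2+(1+3\varepsilon)\kappa t^3/(6\sqrt n)+\mathcal O(1/n)$. Also $m_t-t\sigma_t^2=-\varepsilon Vt-(\tfrac12+\varepsilon)\kappa t^2/\sqrt n+\mathcal O(1/n)$. Therefore
$$\log\mathcal M(t)=a_0+a_1t+a_2t^2/2+a_3t^3/6+\mathcal O(e),$$
with $a_2=\varepsilon V\{1+\mathcal O(\varepsilon)\}$ and $a_3=\kappa n^{-1/2}\{1+\mathcal O(\varepsilon)\}$.

For $j=-1,0,1$, the variables $\mathcal M(2j)^{-1/2}\exp\{j(U-Z)-Z^2/4\}$ are unit vectors in $L^2$ under $\mathbb E_0$. Write their inner products as $\exp(-d_{jk})$, where
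$$d_{jk}=\tfrac12\log\mathcal M(2j)+\tfrac12\log\mathcal M(2k)-\log\mathcal M(j+k)\ge0.$$
Then $d_\pm:=d_{0,\pm1}=(a_2\pm a_3)/2+\mathcal O(e)$ and $d:=d_{-1,1}=2a_2+\mathcal O(e)$. With $S=d_++d_-$, the triangle inequality gives
$$d-d^2/2\le1-\exp(-d)\le(\sqrt{d_+}+\sqrt{d_-})^2=2S-(\sqrt{d_+}-\sqrt{d_-})^2.$$
It follows that $(d_+-d_-)^2\le2S(2S-d+d^2/2)$. Substituting the expansions, we find
$$a_3^2-4a_2^3\le Ce\,(|a_3|+a_2+e).$$
The condition on $H$ means that $\varepsilon^3V^3\le\kappa^2/(5n)$. So the left side is at least $\kappa^2/(6n)$ for large $n$, and $e\ge c\min(H/n,n^{-1/2})$. This bound is at least of order $n^{-2/3}$, so the term $1/n$ in $e$ can be dropped. ∎

## Appendix C: Proof of Theorem 3

Put $\varepsilon=1/H$ and $\alpha_n=n^{-(m-2)/2}$. The condition on $H$ means that $\alpha_n\le\varepsilon^m$.

*The two models.* Let $\xi$ be a bounded variable whose first $m-1$ moments are standard normal and whose $m$th moment is not. One is obtained by slightly changing the weights of the Gauss–Hermite rule with $m+1$ nodes. In model 0, the errors are standard normal. In model 1, they are distributed as $a\xi+\sqrt{1-a^2}\,\xi'$, with $\xi'$ standard normal and independent of $\xi$. Proposition 1 applies to both. Let $\nu_j$ be the law of $U$ in model $j$, and let $\psi_j$ be its characteristic function.

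The entire function $B(z)=e^{-z^2/2}\mathbb E[e^{z\xi}]$ satisfies $|B(z)-1|\le C|z|^me^{|z|^2}$ and $|B(z)|\le e^{C_1|z|^2}$. Fix $a>0$ with $(C_1+1)a^2\le1/4$. The function $B_n(z)=B(az/\sqrt n)^n$ then satisfies
$$|B_n(z)-1|\le C\alpha_n|z|^me^{|z|^2/4}.$$
In terms of Hermite polynomials, $B_n(z)=\sum_k\mathbb E_1[\mathrm{He}_k(U)]z^k/k!$. Parseval's identity gives
$$\chi^2(\nu_1,\nu_0)=\sum_{k\ge1}\frac{\{\mathbb E_1\mathrm{He}_k(U)\}^2}{k!}=\frac1\pi\int_{\mathbb C}|B_n(z)-1|^2e^{-|z|^2}\,d^2z\le C\alpha_n^2.\tag{12}$$
Moreover, for some $\kappa\ne0$ and each fixed $t$,
$$\psi_1(t)=e^{-t^2/2}\{1+\kappa\alpha_n(it)^m+o(\alpha_n)\}.\tag{13}$$

*Averaging over location.* The next step is a quantitative form of the invariance argument for location experiments (Boll, 1955). Let $\Delta$ be the larger of the two errors of the procedure. Let $\lambda_0$ be a smooth density with compact support in the interior of $\Theta_0$, and put $\lambda(y)=n^{-1/2}\lambda_0(y/\sqrt n)$.

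Draw $y$ from $\lambda$ and run the procedure on the input $Y=y/\sqrt n$, simulating from model $j$. Let $\mu_j$ be the law of $\sqrt n\tilde\theta-y$. In both models, this variable is the same function of $y$, of the random numbers, and of $N$ independent simulation errors with law $\nu_j$. Since $N\alpha_n^2\le1$ for $c\le1$, (12) gives
$$\chi^2(\mu_1,\mu_0)\le(1+C\alpha_n^2)^N-1\le C'N\alpha_n^2.\tag{14}$$

We claim that, for integers $|t|\le m$,
$$\hat\mu_j(t)=e^{-(1+\varepsilon)t^2/2}/\psi_j(t)+\mathcal O(\Delta)+o(\alpha_n).\tag{15}$$
Let $k_j(y)$ be the conditional expectation of $e^{it(\sqrt n\tilde\theta-y)}$ given $y$. The complex measure $\sigma(du)=e^{itu}\nu_j(du)/\psi_j(t)$ has mass one and bounded absolute moments. By the definition of $\Delta$, for $\vartheta\in\sqrt n\,\Theta_0$,
$$\psi_j(t)\int k_j(\vartheta+u)\,\sigma(du)=e^{-(1+\varepsilon)t^2/2}+\mathcal O(\Delta).\tag{16}$$

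Put $w=\sum_{l<m}(\delta_0-\sigma)^{*l}*\lambda$, where $\delta_0$ is the unit mass at zero. Then $\int w=1$ and $\|w\|_1\le C$, and the mass of $|w|$ outside $\sqrt n\,\Theta_0$ is negligible. Since $\|(\delta_0-\sigma)*F\|_1\le C\|F'\|_1$ for smooth $F$,
$$\|\lambda-\sigma*w\|_1=\|(\delta_0-\sigma)^{*m}*\lambda\|_1\le C\|\lambda^{(m)}\|_1=\mathcal O(n^{-m/2}).$$
Integrating (16) against $w(\vartheta)$ proves (15).

*Conclusion.* Suppose that $\Delta\le c\alpha_n$, and let $F(x)=(e^{ix}-1)^m$. The integral $\int F\,d\mu_j$ is the $m$th forward difference of $\hat\mu_j$ at zero. By (13) and (15),
$$\Big|\int F\,d\mu_1-\int F\,d\mu_0\Big|\ge\alpha_n\{|\kappa|\,m!-C\varepsilon-Cc-o(1)\}.$$
By (15), $\int|F|^2d\mu_0$ equals its value under $\mathcal N(0,\varepsilon)$ up to $\mathcal O(\alpha_n)$. It is therefore at most $C\varepsilon^m$. By (14) and the Cauchy–Schwarz inequality, the left side of the last display is at most $C\alpha_n(N\varepsilon^m)^{1/2}\le C\sqrt c\,\alpha_n$.

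Finally, $1\le N\le cH^m$ gives $\varepsilon\le c^{1/m}$. The constants $C$ do not depend on $c\le1$, so a small $c$ yields a contradiction. ∎

## Appendix D: Proof of Proposition 1

*Assumptions 1 and 2.* We use the following classical fact (James and Mayne, 1962; Bhattacharya and Ghosh, 1978). A joint cumulant of order $k$ of fixed polynomials in a mean of $n$ independent, identically distributed vectors with all moments is $\mathcal O(n^{1-k})$.

Such a cumulant of $\Phi_\theta(\bar S)$ is a polynomial in $1/n$ with coefficients smooth in $\theta$. Let $F$ be $n^{k-1}$ times a cumulant of $\hat\pi$ of order $k\ge1$. By condition 2, for each $K$ there is then a regular $F_K$ with $F-F_K=\mathcal O(n^{-K})$.

By (7), $\|F_{K+1}-F_K\|_{C^K}\to0$ as $n\to\infty$. Let $K_n\to\infty$ so slowly that these norms are at most $2^{-K}$ for all $K<K_n$, and that $\|F-F_{K_n}\|_\infty\le n^{-K_n/2}$. Then $F_{K_n}$ is regular and $F-F_{K_n}$ is negligible.

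This provides $\pi_n$ and the $\kappa_\nu$, with $\pi_n=\pi+\mathcal O(1/n)$ and $V_n=V_0+\mathcal O(1/n)$. By (7), $D\pi_n\to D\pi$ uniformly. Condition 3 and the compactness and convexity of $\Theta$ now give the lower bounds in Assumptions 1 and 2.

*Assumption 3.* Say that a function of $s$ is of *Gaussian type* if, for every $K$, it equals $e^{-s^TV_0s/2}$ times a polynomial with bounded degree and coefficients, up to $\mathcal O(n^{-K})$ uniformly on $|s|\le Cn^{1/4}$.

Put $W=\sqrt n\bar S$, $A=D\Phi_\theta(0)$ and $\Xi=\operatorname{var}(W)$. If $|u-A^Ts|\le1$, then $|u|=\mathcal O(n^{1/4})$ and $u^T\Xi u\ge c|u|^2-C$, because $A\Xi A^T=V_0$. For such $u$, Taylor's formula gives
$$\log\mathbb E[e^{iu^TW}]=-u^T\Xi u/2+n^{-1/2}p_n(u)+\mathcal O(n^{-K}).$$
Here $p_n$ is a polynomial with bounded degree and coefficients, and $n^{-1/2}|p_n(u)|\le Cn^{-1/2}|u|^3=o(|u|^2)$.

Expanding the exponential, $\mathbb E[e^{iu^TW}]$ equals $e^{-u^T\Xi u/2}$ times a polynomial, up to $\mathcal O(n^{-K})$. Differentiating at $u=A^Ts$ with the help of (7) shows that each $\mathbb E[W^\beta e^{is^TAW}]$ is of Gaussian type.

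By condition 2, $U=AW+n^{-1/2}q_n(W)$ up to a remainder of arbitrarily high order, where $q_n$ is a polynomial map with bounded degree and coefficients. Expanding $\exp\{in^{-1/2}s^Tq_n(W)\}$ to $d$ terms leaves an error with expectation $\mathcal O(n^{-d/4})$. Hence $\mathbb E[e^{is^TU}]$ is of Gaussian type. So is $e^{-s^TV_ns/2}P^{[J]}(is)$, because $V_n-V_0=\mathcal O(1/n)$.

The difference of these two functions is therefore $e^{-s^TV_0s/2}r_n(s)+\mathcal O(n^{-J-1})$, for a polynomial $r_n$ with bounded degree and coefficients. By (2) and Assumptions 1 and 2, each derivative of the difference at zero is $\mathcal O(n^{-(J+1)/2})$. By (7), the same holds for the remainder. So the coefficients of $r_n$ are $\mathcal O(n^{-(J+1)/2})$, which proves Assumption 3. ∎
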